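# A CONVERSE TO THE SPECTRAL LOWER BOUND ON THE 2-SUM VIA EIGENVALUES OF SUBGRAPHS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every ordering of a graph on $n$ vertices has 2-sum at least $\lambda_2(n^3-n)/12$, where $\lambda_2$ is the second Laplacian eigenvalue. We prove a converse. For nonnegative edge weights, the same bound applied to disjoint induced subgraphs determines the minimum 2-sum within a factor $\mathcal O(\log^3 n)$. A class closed under induced subgraphs has $\lambda_2=\mathcal O(n^{-\beta})$, for a fixed $\beta<2$, if and only if its minimum 2-sums are $\mathcal O(n^{3-\beta})$. This fails for weighted graphs at $\beta=2$. It follows that unweighted planar graphs of maximum degree $\Delta$ have minimum 2-sum $\mathcal O(\Delta n^2)$, which is optimal for $\Delta\ge3$. For unweighted classes of bounded degree that are closed under induced subgraphs and have $n^\gamma$-separators, $1/2\le\gamma<1$, we reduce the exponent $2+\gamma$ of George and Pothen to $2+\gamma/(2-\gamma)$, with a factor $\log^2 n$. The new exponent is optimal.

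**Key words.** 2-sum problem, envelope reduction, Laplacian eigenvalues, planar graphs, separators, sparse matrices.

**AMS subject classifications.** 65F50, 05C50, 68R10.

## 1. Introduction.

We show that second Laplacian eigenvalues bound the minimum 2-sum of a graph from above as well as from below. The 2-sum of an ordering is the sum of the squared lengths of the edges. It is the quantity that the spectral envelope-reduction algorithm of Barnard, Pothen, and Simon [3] tries to make small. In their analysis of that algorithm, George and Pothen [10, Theorem 5.2] derive the inequalities
$$\tfrac1{12}\lambda_2(n^3-n)\le\sigma_2^2\le\tfrac1{12}\lambda_n(n^3-n), \tag{1.1}$$
which they attribute originally to Juvan and Mohar. They observe that the lower bound is nearly attained on many finite element meshes. The upper bound holds for every ordering, and so cannot explain this observation.

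Our main result, Theorem 2.1, is a two-sided estimate of the minimum 2-sum in which both sides are formed from the lower bound in (1.1), applied to induced subgraphs. If these subgraphs satisfy $\lambda_2\le Km^{-\beta}$, where $m$ is the number of vertices and $\beta<2$ is fixed, the minimum 2-sum is $\mathcal O(Kn^{3-\beta})$. No logarithmic factor is lost.

George and Pothen also give upper bounds from separators [10, Section 7]. For bounded degree these are $\mathcal O(n^{5/2})$ for planar graphs and $\mathcal O(n^{3-1/d})$ for well-shaped meshes in $d\ge2$ dimensions. We know of no smaller exponents in the literature, and we obtain the optimal orders $n^2$ and $n^{3-2/d}$. We also find the optimal exponent when only bounded degree and $n^\gamma$-separators in all induced subgraphs are assumed, for $1/2\le\gamma<1$.

The closest earlier work on the 2-sum is that of Blum, Konjevod, Ravi, and Vempala [6], who round a semidefinite relaxation with a polylogarithmic loss. From them and from Feige [9] we take the idea of sorting a random projection and counting the vertices that fall between the ends of an edge. Our aim is a comparison with eigenvalues, and we claim no better approximation ratio for general graphs. Upper bounds on $\lambda_2$ for special classes are due to Spielman and Teng [17], to Biswal, Lee, and Rao [5], and to Kolbe and Spalding-Jamieson [14], among others. These supply a real vector of small energy, whereas we need a permutation vector. The largest $\lambda_2$ among subgraphs of a given size underlies the $L^2$-Poincaré profile of Hume, Mackay, and Tessera [13].

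Section 2 fixes the notation and states the main theorem. In Section 3 we dissect a graph by means of truncated eigenvectors, and in Section 4 we turn the dissections into an ordering. Section 5 identifies the growth rates at which the eigenvalue bound is tight to within a constant. Section 6 treats planar graphs, meshes, and graphs with small separators. Section 7 records what remains open.

## 2. Eigenvalue bounds from subgraphs.

**2.1. Notation.** Let $G=(V,E)$ have $n\ge2$ vertices and edge weights $w_{uv}\ge0$. In an *unweighted* graph every edge has weight one. For $S\subseteq V$ and a real or vector valued function $x$ on $S$, the *energy* of $x$ is
$$\mathcal E_S(x)=\sum_{uv\in E,\ u,v\in S}w_{uv}\|x(u)-x(v)\|^2 ,$$
and we write $\mathcal E=\mathcal E_V$. The 2-sum of an ordering $\alpha:V\to\{1,\dots,n\}$ is $\sigma_2^2(G,\alpha)=\mathcal E(\alpha)$. Its minimum over all orderings is $\sigma^2_{2,\min}(G)$.

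For $|S|\ge2$, let $\lambda(S)$ be the second Laplacian eigenvalue of the induced subgraph $G[S]$. If $\bar x$ denotes the mean of $x$, then $\lambda(S)$ is the largest constant such that, for all $x$,
$$\mathcal E_S(x)\ge\lambda(S)\sum_{v\in S}\|x(v)-\bar x\|^2=\frac{\lambda(S)}{2|S|}\sum_{u,v\in S}\|x(u)-x(v)\|^2. \tag{2.1}$$
We denote the lower bound in (1.1) for $G[S]$ by
$$\ell(S)=\tfrac1{12}\lambda(S)(|S|^3-|S|)\ \ge\ \tfrac1{16}\lambda(S)|S|^3. \tag{2.2}$$
A class of graphs is *hereditary* if it is closed under induced subgraphs.

**2.2. A two-sided bound.** For each integer $k$ with $1\le k\le\log_2n$, define
$$\Lambda_k=\max\Big\{\sum_i\ell(S_i):\ S_1,S_2,\dots\subseteq V\text{ disjoint},\ 2^k\le|S_i|<2^{k+1}\Big\}.$$

THEOREM 2.1. *There is an absolute constant $C$ such that every graph with nonnegative edge weights satisfies*
$$\tfrac1{12}\lambda_2(n^3-n)\ \le\ \max_k\Lambda_k\ \le\ \sigma^2_{2,\min}(G)\ \le\ C\Big(\sum_k\Lambda_k^{1/3}\Big)^3 .$$
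*In exact arithmetic, a randomized algorithm finds an ordering that meets the upper bound. It uses an expected polynomial number of operations and of second eigenvectors of induced subgraphs.*

In particular, $\max_k\Lambda_k$ is within a factor $C\log_2^3n$ of the minimum 2-sum.

The lower bounds are immediate. The first follows by taking $S_1=V$. For the second, replacing the numbers $\alpha(v)$, $v\in S$, by their ranks within $S$ lengthens no edge, so $\mathcal E_S(\alpha)\ge\ell(S)$ by (1.1). Disjoint sets share no edges, so these bounds add. The next two sections prove the upper bound.

## 3. A randomized spectral dissection.

**3.1. Truncating eigenvectors.** An eigenvector may be concentrated on a few vertices. We therefore combine several eigenvectors into a bounded function that separates two large sets. The first step uses dyadic truncation, a standard device in the theory of Sobolev inequalities [2].

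LEMMA 3.1. *If $|T|\ge2$, there is a function $b:T\to[0,1]$ such that $P=\{v:b(v)=1\}$ is nonempty and*
$$|\operatorname{supp}b|\le\min\{8|P|,\ |T|/2\},\qquad \mathcal E_T(b)\le24\lambda(T)|P|.$$

*Proof.* Write $\lambda=\lambda(T)$. Let $x$ be a second eigenvector with mean zero, and let $\mu$ be a median of its components. The positive and negative parts $y_+,y_-$ of $x-\mu$ each have support of size at most $|T|/2$, and
$$\mathcal E_T(y_+)+\mathcal E_T(y_-)\le\mathcal E_T(x)=\lambda\|x\|^2\le\lambda(\|y_+\|^2+\|y_-\|^2).$$
Hence one of them, say $y$, is nonzero and satisfies $\mathcal E_T(y)\le\lambda\|y\|^2$.

For $k\in\mathbb Z$ put
$$b_k=\min\{1,\max\{0,2^{-k}y-1\}\},\qquad a_k=|\{v:y(v)\ge2^k\}|.$$
Then $b_k$ equals one at exactly $a_{k+1}$ vertices, and its support has size at most $a_k\le|T|/2$.

Let $Z=\sum_k4^ka_{k+1}$. A vertex with $2^i\le y(v)<2^{i+1}$ contributes $4^i/3\ge y(v)^2/12$ to $Z$, so $\|y\|^2\le12Z$. Also $y=\sum_k2^kb_k$, and along any edge no two of the $b_k$ change in opposite directions. Thus
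$$\sum_k4^k\mathcal E_T(b_k)\le\mathcal E_T(y)\le12\lambda Z,\qquad\sum_k4^ka_k=4Z.$$
The indices with $a_k>8a_{k+1}$ therefore contribute less than $Z/2$ to the sum defining $Z$. So do the indices with $\mathcal E_T(b_k)>24\lambda a_{k+1}$; there are none if $\lambda=0$. Some index with $a_{k+1}>0$ is of neither kind, and we take $b=b_k$. □

Only $\mathcal O(|T|)$ of the functions $b_k$ are distinct, so $b$ can be found by testing each. From now on, $\rho=31/32$.

LEMMA 3.2. *If $|S|\ge2$, there are a function $F_S:S\to[0,1]$ and a set $T_S\subseteq S$ with $|T_S|>\rho|S|$ such that $F_S$ takes each of the values $0$ and $1$ on at least $|S|/32$ vertices, and*
$$\mathcal E_S(F_S)\le24\lambda(T_S)|S|.$$

*Proof.* Let $T_1=S$. Given $T_i$, obtain $b_i$ and $P_i$ from Lemma 3.1, and put $T_{i+1}=T_i\setminus P_i$. Stop at the first $q$ for which $|P_1|+\dots+|P_q|\ge|S|/32$. Each of $T_1,\dots,T_q$ has more than $\rho|S|$ vertices, and hence at least two.

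Extend each $b_i$ by zero to $S$, and let $F=F_S=\max_{i\le q}b_i$. Then $F=1$ on every $P_i$. The supports of $b_1,\dots,b_{q-1}$ together contain at most $8|S|/32$ vertices, and that of $b_q$ contains at most $|S|/2$. Hence $F$ vanishes on at least $|S|/4$ vertices.

Consider an edge with $F(u)>F(v)$, and choose $i$ with $F(u)=b_i(u)$. Since $b_i(u)>0$, we have $u\in T_i$. Since $F(v)<1$, the vertex $v$ was never removed, so $v\in T_i$ too. Moreover $F(u)-F(v)\le b_i(u)-b_i(v)$. It follows that
$$\mathcal E_S(F)\le\sum_i\mathcal E_{T_i}(b_i)\le24\sum_i\lambda(T_i)|P_i|.$$
Take for $T_S$ the set among $T_1,\dots,T_q$ with the largest eigenvalue. □

**3.2. Cutting at random thresholds.** Fix one pair $F_S,T_S$ for each $S$. Let $m_j=\rho^jn$, and let $J=\mathcal O(\log n)$ be the least index with $m_J<2$. Note that $m_J>1$.

We construct partitions $\mathcal P_0=\{V\},\mathcal P_1,\dots,\mathcal P_J$. At step $i$, every part $S\in\mathcal P_i$ with $|S|>m_{i+1}$ is *split*: we draw a new threshold $t_S$ uniformly from $(0,1)$ and replace $S$ by $\{F_S<t_S\}$ and $\{F_S\ge t_S\}$. The other parts are kept, and the result is $\mathcal P_{i+1}$. By Lemma 3.2 and induction, the parts of $\mathcal P_j$ have at most $m_j$ vertices. Those of $\mathcal P_J$ are singletons. We call this sequence a *dissection*, and write $\mathcal P_j(v)$ for the part containing $v$.

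The sets $T_S$ of the parts split at step $i$ are disjoint, and their sizes lie in $(\rho^2m_i,m_i]$. Let $L_i$ be the sum of the $\Lambda_k$ for which $[2^k,2^{k+1})$ meets this interval. Each $\Lambda_k$ occurs in at most 25 of the $L_i$. By Lemma 3.2 and (2.2),
$$m_i^2\sum_{S\text{ split at step }i}\mathcal E_S(F_S)\le24\cdot16\,\rho^{-6}\sum_S\ell(T_S)\le500L_i. \tag{3.1}$$

As in Rao's embedding method [16], we weight a vertex by its clearance from the cuts. Let $\kappa=512$, and for $1\le j\le J$ define
$$\psi_j(v)=\min\Big\{1,\ \min_i\ \kappa\rho^{-(j-i)/2}\,|F_S(v)-t_S|\Big\}.$$
The inner minimum runs over the steps $i<j$ at which $S=\mathcal P_i(v)$ is split. Let $\Psi_j(v)$ be the vector indexed by the parts of $\mathcal P_j$ that has the entry $\psi_j(v)$ in position $\mathcal P_j(v)$ and zeros elsewhere.

LEMMA 3.3. *For every $v$ and $j$ we have $\Pr[\psi_j(v)=1]\ge3/4$. For every outcome of the thresholds,*
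$$m_j^2\,\mathcal E(\Psi_j)\le500\kappa^2\sum_{i<j}\rho^{j-i}L_i.$$

*Proof.* Given $\mathcal P_i$, the term for step $i$ in the definition of $\psi_j(v)$ is less than one with probability at most $2\rho^{(j-i)/2}/\kappa$. Since $1-\sqrt\rho\ge1/64$, these probabilities sum to at most $128/\kappa=1/4$.

For an edge $uv$, put $D_i=|F_S(u)-F_S(v)|$ if both ends lie in a part $S$ that is split at step $i$, and put $D_i=0$ otherwise. We claim that
$$\|\Psi_j(u)-\Psi_j(v)\|\le\max_{i<j}\kappa\rho^{-(j-i)/2}D_i. \tag{3.2}$$
If $\mathcal P_j(u)=\mathcal P_j(v)$, the left side is $|\psi_j(u)-\psi_j(v)|$. The two minima then run over the same steps and parts, and (3.2) follows. Otherwise $u$ and $v$ are separated at some step $i<j$, where $t_S$ lies between $F_S(u)$ and $F_S(v)$. The left side is then at most $\psi_j(u)+\psi_j(v)\le\kappa\rho^{-(j-i)/2}D_i$.

Squaring (3.2) and using $m_j=\rho^{j-i}m_i$ gives
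$$m_j^2\|\Psi_j(u)-\Psi_j(v)\|^2\le\kappa^2\sum_{i<j}\rho^{j-i}m_i^2D_i^2.$$
Multiply by $w_{uv}$, sum over the edges, and apply (3.1). □

## 4. Computing an ordering from the dissections.

Generate $R=\lceil8\ln(2nJ)\rceil$ independent dissections, distinguished by a superscript $r$. We require that
$$\text{for all } v \text{ and } j,\quad \psi^r_j(v)=1\ \text{ for at least } R/2 \text{ values of } r. \tag{4.1}$$
By Lemma 3.3 and Hoeffding's inequality, a given pair $v,j$ fails with probability at most $e^{-R/8}$. So (4.1) holds with probability at least $1/2$. We repeat until it holds, and then regard the dissections as fixed.

Put
$$B_j=\frac{m_j^2}{R}\sum_r\mathcal E(\Psi_j^r),\qquad B=\sum_{j=1}^JB_j^{1/3}.$$
Lemma 3.3 and the subadditivity of the cube root give
$$B\le(500\kappa^2)^{1/3}\sum_iL_i^{1/3}\sum_{j>i}\rho^{(j-i)/3}\le C_1\sum_k\Lambda_k^{1/3} \tag{4.2}$$
for an absolute constant $C_1$.

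Let $p_j=1/(2J)+B_j^{1/3}/(2B)$, or $p_j=1/J$ if $B=0$. These numbers are positive and sum to one. Set $M_j=m_j/p_j$. Choose independent standard Gaussian vectors $\xi_j^r$, indexed by the parts of $\mathcal P_j^r$, and define
$$f(v)=R^{-1/2}\sum_{r=1}^R\sum_{j=1}^JM_j\langle\Psi^r_j(v),\xi_j^r\rangle.$$
Our ordering $\alpha$ sorts the vertices by $f$.

For $u\ne v$, let $s_{uv}^2$ be the variance of $f(u)-f(v)$. Since each $\mathcal P^r_J$ consists of singletons, (4.1) gives $s_{uv}\ge M_J\ge1$. In particular, ties have probability zero. Furthermore,
$$\sum_{uv\in E}w_{uv}s_{uv}^2=\sum_jB_j/p_j^2\le4B^3. \tag{4.3}$$

We must show that sorting does not stretch edges by much. The reason is that $f(z)$ remains uncertain after $f$ has been revealed at a few other vertices. This is a discrete form of Berman's local nondeterminism [4].

LEMMA 4.1. *Let $U\subseteq V$ be nonempty, and let $I$ be an interval of length $|I|$ determined by $f|_U$. Then*
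$$\sum_{z\notin U}\Pr\big[f(z)\in I\ \big|\ f|_U\big]\le4\,|U|\,|I|.$$

*Proof.* For $z\notin U$, let $j(z)$ be the least $j$ such that $\mathcal P_j^r(z)$ meets $U$ for at most $R/4$ values of $r$. The index $J$ has this property and $0$ does not, so $1\le j(z)\le J$.

There are at most $R|U|m_{j-1}$ pairs $(z,r)$ for which $\mathcal P^r_{j-1}(z)$ meets $U$. A vertex with $j(z)=j$ occurs in more than $R/4$ of them. Hence at most $4|U|m_{j-1}$ vertices have $j(z)=j$.

Fix such a vertex. By (4.1), for at least $R/4$ values of $r$ we have both $\psi^r_j(z)=1$ and $\mathcal P_j^r(z)\cap U=\emptyset$. For these $r$, the coordinate of $\xi_j^r$ in position $\mathcal P^r_j(z)$ enters $f(z)$ with coefficient $R^{-1/2}M_j$, and it does not enter $f|_U$.

Condition on all the other Gaussian coordinates. This determines $f|_U$ and $I$, and leaves $f(z)$ normal with variance at least $M_j^2/4$. Its density is at most $2/(\sqrt{2\pi}M_j)<0.8/M_j$. The sum in the lemma is therefore at most
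$$\sum_j4|U|m_{j-1}\frac{0.8\,|I|}{M_j}=\frac{3.2}{\rho}\,|U||I|\sum_jp_j\le4|U||I|.\qquad\square$$

*Proof of Theorem 2.1.* Fix an edge $uv$, and let $I$ be the open interval between $f(u)$ and $f(v)$. Let $N$ count the vertices $z$ with $f(z)\in I$, so that $|\alpha(u)-\alpha(v)|=N+1$.

Lemma 4.1 with $U=\{u,v\}$ gives $\mathbb E[N\mid f(u),f(v)]\le8|I|$. Hence $\mathbb EN\le8s_{uv}$ and $\mathbb E[N|I|]\le8s_{uv}^2$. Applying the lemma with $U=\{u,v,z\}$ for each $z$, we find
$$\mathbb E[N(N-1)]=\sum_{z\ne u,v}\mathbb E\Big[\mathbf 1_{f(z)\in I}\sum_{z'\ne u,v,z}\mathbf 1_{f(z')\in I}\Big]\le12\,\mathbb E[N|I|]\le96s_{uv}^2.$$
Since $s_{uv}\ge1$,
$$\mathbb E(N+1)^2\le96s_{uv}^2+24s_{uv}+1\le121s_{uv}^2.$$
By (4.3), the expected 2-sum is at most $484B^3$. With probability at least $1/2$ the 2-sum is at most $968B^3$, and we redraw the Gaussian vectors until this happens. The bound now follows from (4.2).

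Each dissection makes $n-1$ splits, and each split uses at most $n$ eigenvectors. The expected work is thus polynomial. □

## 5. Tightness of the eigenvalue bound.

**5.1. Power laws.** The logarithmic factor disappears when the $\Lambda_k$ are dominated by a geometric sequence.

THEOREM 5.1. *Let $s>1$, and suppose that $\ell(S)\le D(|S|/n)^s$ for all $S\subseteq V$ with $|S|\ge2$. Then, for an absolute constant $C'$,*
$$\sigma^2_{2,\min}(G)\le C'\Big(\frac s{s-1}\Big)^3D.$$
*In particular, if $\beta<2$ and $\lambda(S)\le K|S|^{-\beta}$ for all such $S$, then $\sigma^2_{2,\min}(G)\le C_\beta Kn^{3-\beta}$, where $C_\beta$ depends only on $\beta$.*

*Proof.* The sizes of disjoint sets sum to at most $n$, so $\Lambda_k\le D\min\{1,2^{k+1}/n\}^{s-1}$. Therefore
$$\sum_k\Lambda_k^{1/3}\le D^{1/3}\Big(1+\sum_{i\ge0}2^{-i(s-1)/3}\Big)=\mathcal O\Big(\frac s{s-1}\Big)D^{1/3},$$
and Theorem 2.1 applies. For the last statement take $s=3-\beta$ and $D=Kn^s/12$. □

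Together with (1.1), this shows that for fixed $\beta<2$ a hereditary class has $\lambda_2=\mathcal O(n^{-\beta})$ if and only if it has $\sigma^2_{2,\min}=\mathcal O(n^{3-\beta})$.

**5.2. General growth rates.** For weighted graphs the condition $s>1$ is necessary. Call a graph *$\Phi$-bounded* if $\ell(S)\le\Phi(|S|)$ whenever $|S|\ge2$.

THEOREM 5.2. *Let $\Phi$ be a positive nondecreasing function on the positive integers, with $\Phi(m)/m^4$ nonincreasing. The following are equivalent.*

(a) *There is a constant $c$ such that every $\Phi$-bounded weighted graph on $n$ vertices has $\sigma^2_{2,\min}\le c\,\Phi(n)$.*

(b) *There are $s>1$ and $K$ such that $\Phi(m)\le K(m/n)^s\Phi(n)$ for all $m\le n$.*

*Proof.* Theorem 5.1 shows that (b) implies (a).

For the converse, take as vertices the $n=2^q$ leaves of a complete binary tree. A *block of height $h$* is the set of $2^h$ leaves below a node of height $h$. Join two vertices by an edge of weight $w_h=\Phi(2^h)/16^h$, where $h$ is the height of the smallest block containing both.

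Suppose the smallest block containing $S$ has height $h\ge1$. Applying (2.1) to the indicator of one half of that block gives $\lambda(S)\le w_h|S|$. Thus
$$\ell(S)\le w_h|S|^4=\Phi(2^h)(|S|/2^h)^4\le\Phi(|S|),$$
and the graph is $\Phi$-bounded.

The edges between the halves of a block of height $h$ form a complete bipartite graph with second eigenvalue at least $2^{h-1}w_h$. By the argument of Section 2.2 and (2.2), they contribute at least $\Phi(2^h)/32$ to every 2-sum. Write $a_h=\Phi(2^h)/2^h$ and $A_q=a_1+\dots+a_q$. Summing over all blocks,
$$\sigma^2_{2,\min}\ge nA_q/32. \tag{5.1}$$

If (a) holds, then $A_q\le c'a_q$ for all $q$, with a constant $c'>1$. Hence $A_{q-1}\le(1-1/c')A_q$, and
$$a_h\le A_h\le c'(1-1/c')^{q-h}a_q\qquad(1\le h\le q).$$
This is (b) for $m=2^h$ and $n=2^q$, with $s$ defined by $2^{1-s}=1-1/c'$. For general $m$ and $n$, round both up to such powers of two, and use monotonicity and $\Phi(2n)\le16\Phi(n)$. □

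With $\Phi(m)=m$, these graphs have $\lambda(S)\le|S|^{-2}$ and $\Lambda_k\le n$, while (5.1) gives $\sigma^2_{2,\min}\ge(n\log_2n)/32$. So Theorem 5.1 fails at $\beta=2$, and $\max_k\Lambda_k$ can fall short of the minimum 2-sum by a factor $\Omega(\log n)$.

## 6. Asymptotic behavior of the 2-sum and the work bound.

In this section graphs are unweighted, and $\Delta$ is the maximum degree. The *row-width* of $v$ under an ordering $\alpha$ is the maximum of $\alpha(v)-\alpha(u)$ as $u$ ranges over $v$ and its neighbors. The sum of the squared row-widths is the parameter Wbound, used in [10] to bound the work of an envelope Cholesky factorization. By [10, Theorem 2.1],
$$\mathrm{Wbound}_{\min}\le\sigma^2_{2,\min}\le\Delta\,\mathrm{Wbound}_{\min}. \tag{6.1}$$
Every upper bound below thus applies to $\mathrm{Wbound}_{\min}$ too. We do not treat the work measured by front-widths, which is already controlled by pathwidth bounds [7].

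**6.1. Planar graphs and meshes.** Spielman and Teng [17] prove that $\lambda_2\le8\Delta/n$ for planar graphs. They also prove that $\lambda_2=\mathcal O(n^{-2/d})$ for subgraphs of overlap graphs in $\mathbb R^d$, when the dimension, degree, ply, and overlap parameter are fixed. These graphs include well-shaped meshes. Kolbe and Spalding-Jamieson [14, Corollaries 1.13 and 1.14] prove that $\lambda_2=\mathcal O(\Delta(g+1)/n)$ for orientable genus at most $g$, and that $\lambda_2=\mathcal O(\Delta h^2(\log h)^2/n)$ for graphs with no $K_h$ minor, $h\ge3$. All four classes are hereditary, so Theorem 5.1 yields the following.

THEOREM 6.1. *The minimum 2-sum of an unweighted graph is*

(i) $\mathcal O(\Delta n^2)$ *if it is planar;*

(ii) $\mathcal O(\Delta(g+1)n^2)$ *if it has orientable genus at most $g$;*

(iii) $\mathcal O(\Delta h^2(\log h)^2n^2)$ *if it has no $K_h$ minor, $h\ge3$;*

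(iv) $\mathcal O(n^{3-2/d})$ *if it is a subgraph of an overlap graph in $\mathbb R^d$, $d\ge2$, with the dimension, degree, ply, and overlap parameter fixed.* □

By (1.1), the bound in (iv) is attained whenever $\lambda_2=\Theta(n^{-2/d})$, as for regular grids. On all such meshes the lower bound in (1.1) is therefore within a constant factor of the optimum. For (i) we use a standard estimate; compare [14, Lemma 2.2].

LEMMA 6.2. *If a vertex $o$ is joined to the roots of any number of complete binary trees with $b$ vertices each, the resulting tree has $\lambda_2\ge1/(2b)$.*

*Proof.* Let $h(e)$ be the depth of the edge $e$, with depth zero at $o$, and let $\delta_e$ be the change of $x$ along $e$. By the Cauchy–Schwarz inequality, $(x(v)-x(o))^2\le2\sum_e2^{h(e)}\delta_e^2$, where the sum runs over the path from $o$ to $v$. At most $2^{-h(e)}b$ vertices lie below $e$. Hence $\sum_v(x(v)-x(o))^2\le2b\,\mathcal E(x)$. □

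Using $\Delta\ge3$ binary trees gives $\lambda_2\ge\Delta/(2n)$, and so $\sigma^2_{2,\min}\ge\Delta n^2/32$. Thus (i) is optimal in both $\Delta$ and $n$.

Sorting a single eigenvector does not achieve (i). Guattery and Miller [11] give planar graphs of maximum degree three in which $\Omega(n)$ edges cross the median of the second eigenvector. At most $3t$ of these edges can have length at most $t$, so that ordering has 2-sum $\Omega(n^3)$.

**6.2. Upper bounds from separators.** A class has *$n^\gamma$-separators* if there are constants $a<1$ and $b$ with the following property. From each member on $m$ vertices one can delete at most $bm^\gamma$ vertices so that the rest form two sets, each of size at most $am$, with no edge between them. We write
$$\theta=\gamma/(2-\gamma),$$
so that $\theta<\gamma$ for $0<\gamma<1$.

We need two known facts. First, there is an $\eta>0$ such that for every even $t\ge4$ some cubic graph $\Gamma_t$ on $t$ vertices has $\lambda_2\ge\eta$ (see [12]). Second, by Bourgain's theorem [8], every metric $d$ on $n\ge2$ points admits a map $\phi$ into Euclidean space with
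$$d(u,v)/(C_0\log n)\le\|\phi(u)-\phi(v)\|\le d(u,v),$$
where $C_0$ is absolute.

THEOREM 6.3. *Let $0<\gamma<1$. In a hereditary class of unweighted graphs with $n^\gamma$-separators,*
$$\lambda_2=\mathcal O(\Delta n^{\theta-1}\log^2n)\qquad\text{and}\qquad\sigma^2_{2,\min}=\mathcal O(\Delta n^{2+\theta}\log^2n).$$
*The constants depend only on $a$, $b$, and $\gamma$.*

*Remark.* The reduction to flows in the first half of the proof is that of Biswal, Lee, and Rao [5], who apply it also to graphs without shallow minors. Routing a graph of bounded degree along a flow follows [15, 14]. We then apply the separator hypothesis to the small subgraph formed by the routes.

*Proof.* The second bound follows from the first by Theorem 5.1, with $\beta=1-\theta$ and $K=\mathcal O(\Delta\log^2n)$. For the first bound we may assume that $G$ is connected.

Consider random simple paths $P$ whose ordered pair of ends is uniform on $V\times V$; equal ends give a one-vertex path. Put $c_v=\Pr[v\in P]$, and choose the distribution to minimize $\epsilon=\sum_vc_v^2$. Moving a small probability $\delta$ from $P$ to a path $P'$ with the same ends changes $\epsilon$ by $2\delta(c(P')-c(P))+\mathcal O(\delta^2)$, where $c(P)=\sum_{v\in P}c_v$. So every path in use minimizes $c(P)$ for its ends.

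Give each edge $uv$ the length $c_u+c_v>0$, and let $d$ be the shortest path metric. A path in use with ends $u\ne v$ has $c(P)\le d(u,v)$. The one-vertex path at $u$ has $c(P)\le d(u,v)$ for every $v\ne u$. Therefore
$$\epsilon=\mathbb E\,c(P)\le2n^{-2}\sum_{u,v}d(u,v).$$
Applying (2.1) to Bourgain's map, and then the Cauchy–Schwarz inequality,
$$2\Delta\epsilon\ge\sum_{uv\in E}(c_u+c_v)^2\ge\mathcal E(\phi)\ge\frac{\lambda_2n}2\Big(\frac{\epsilon}{2C_0\log n}\Big)^2.$$
Thus $\lambda_2=\mathcal O(\Delta\log^2n/(\epsilon n))$, and it remains to prove $1/\epsilon=\mathcal O(n^\theta)$.

We may assume $1/\epsilon>4$. Choose an even $t$ with $1/\epsilon\le t\le2/\epsilon$. Assign to the vertices $i$ of $\Gamma_t$ independent uniform vertices $z_i\in V$. For each edge $ij$ of $\Gamma_t$ with $i<j$, independently draw a path from our distribution conditioned on having ends $(z_i,z_j)$. Each of these $3t/2$ paths has the original distribution, and the paths of two disjoint edges are independent.

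Let $W$ be the set of vertices on these paths, and let $N_v$ count the paths through $v$. Then
$$\mathbb E|W|\le\tfrac32t\sum_vc_v\le\tfrac32t\sqrt{n\epsilon}\le3\sqrt{nt}.$$
An edge of $\Gamma_t$ meets at most five edges, itself included. So at least $(N_v-5)_+^2$ ordered pairs of disjoint edges have both paths through $v$, and
$$\mathbb E\sum_v(N_v-5)_+^2\le(3t/2)^2\epsilon\le5t.$$
By Markov's inequality, some outcome has both $|W|\le9\sqrt{nt}$ and $\sum_v(N_v-5)_+^2\le15t$. We fix it.

Starting from $G[W]$, repeatedly delete a separator of the component that contains $z_i$ for more than $t/2$ indices $i$, as long as there is such a component. The sizes of these components decrease by a factor $a$ at each step. The set $X$ of all deleted vertices therefore satisfies
$$|X|\le\frac{b|W|^\gamma}{1-a^\gamma}=\mathcal O\big((nt)^{\gamma/2}\big). \tag{6.2}$$

Now delete from $\Gamma_t$ the edges whose paths meet $X$. A remaining component $Y$ is either a single vertex or is mapped into one component of $G[W]-X$, so $|Y|\le t/2$. By (2.1), at least $\eta|Y|/2$ edges of $\Gamma_t$ leave $Y$. At least $\eta t/4$ edges were thus deleted, and
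$$\eta t/4\le\sum_{v\in X}N_v\le5|X|+\sqrt{15t|X|}.$$
Hence $t=\mathcal O(|X|)$. By (6.2), $t^{1-\gamma/2}=\mathcal O(n^{\gamma/2})$, and so $1/\epsilon\le t=\mathcal O(n^\theta)$. □

**6.3. Optimality of the exponent.** The examples extend the product of a tree and a path studied by Guattery and Miller [11].

THEOREM 6.4. *For each $\gamma$ with $1/2\le\gamma<1$ there is a hereditary class of unweighted graphs, with $n^\gamma$-separators and $\Delta\le6$, that contains arbitrarily large graphs for which $\sigma^2_{2,\min}$ and $\mathrm{Wbound}_{\min}$ are $\Omega(n^{2+\theta})$.*

*Proof.* For an integer $r\ge2$, let $t=4\lceil r^{(2\gamma-1)/(1-\gamma)}\rceil$. Form $H$ by replacing each edge of $\Gamma_t$ by a path with $2r$ edges, and call the original vertices *branch vertices*. Let $T$ be a complete binary tree with between $r^2$ and $2r^2$ vertices, and let $G$ be the Cartesian product $T\times H$. Then $\Delta\le6$, and
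$$|H|=\Theta\big(r^{\gamma/(1-\gamma)}\big),\qquad n=\Theta\big(r^{(2-\gamma)/(1-\gamma)}\big).$$
The class consists of the induced subgraphs of these graphs.

We first bound the eigenvalue. Let $x$ be a function on $H$, with mean $\mu$ over the branch vertices. Its restriction to $\Gamma_t$ has energy at most $2r\mathcal E_H(x)$. So the sum of $(x(i)-\mu)^2$ over the branch vertices $i$ is at most $2r\mathcal E_H(x)/\eta$. Each vertex $v$ lies within distance $r$ of a branch vertex $i$ along a subdividing path $P$, and
$$(x(v)-\mu)^2\le2(x(i)-\mu)^2+2r\mathcal E_P(x).$$
Each $i$ and each $P$ serves $\mathcal O(r)$ vertices. Summing over $v$ gives $\lambda_2(H)=\Omega(r^{-2})$. Lemma 6.2 gives the same bound for $T$. The second eigenvalue of a Cartesian product is the smaller of those of its factors, so (1.1) yields
$$\sigma^2_{2,\min}(G)=\Omega(n^3/r^2)=\Omega(n^{2+\theta}).$$
The bound for $\mathrm{Wbound}_{\min}$ follows from (6.1).

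We next find a separator of $G[W]$, where $|W|=m$. Observe that a set $W'\subseteq T\times H'$, with $H'\subseteq H$, can be cut into components of size at most $|W'|/2$ by deleting at most $|H'|$ vertices. Indeed, weight each vertex of $T$ by the number of elements of $W'$ above it, and delete those above a weighted centroid. If $m\ge r^{1/(1-\gamma)}$, we apply this with $H'=H$ and delete $\mathcal O(m^\gamma)$ vertices.

Otherwise we use Baker's layering argument [1]. Let $q=\min\{r,\lceil\sqrt m\rceil\}$. The *level* of a vertex of $H$ is its distance to the nearest branch vertex, and vertices of $G$ inherit their levels from $H$. Some residue class of levels modulo $q$ contains at most $m/q$ vertices of $W$, and we delete these.

Since $q\le r$, removing those levels from $H$ leaves components that are paths, or three paths meeting at a branch vertex. Each spans fewer than $q$ levels and so has at most $3q$ vertices. At most one remaining component of $G[W]$ has more than $m/2$ vertices, and the observation above cuts it with $3q$ further deletions. Since $\gamma\ge1/2$ and $m^{1-\gamma}<r$, the total number of deletions is at most
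$$m/q+3q=\mathcal O(\sqrt m+m/r)=\mathcal O(m^\gamma).$$

In both cases all components have at most $m/2$ vertices. They can therefore be grouped into two sets of size at most $2m/3$. □

Table 6.1 collects the bounds.

| class | upper bound from [10] | new upper bound | worst-case lower bound |
|---|---|---|---|
| planar | $\mathcal O(n^{5/2})$ | $\mathcal O(n^2)$ | $\Omega(n^2)$ |
| overlap graphs, $d\ge2$ | $\mathcal O(n^{3-1/d})$ | $\mathcal O(n^{3-2/d})$ | $\Omega(n^{3-2/d})$ |
| hereditary, $n^\gamma$-separators | $\mathcal O(n^{2+\gamma})$ | $\mathcal O(n^{2+\theta}\log^2n)$ | $\Omega(n^{2+\theta})$ |

TABLE 6.1. *Minimum 2-sum and Wbound for unweighted graphs of bounded degree. Here $1/2\le\gamma<1$ and $\theta=\gamma/(2-\gamma)$.*

## 7. Conclusions.

Applied to induced subgraphs, the lower bound in (1.1) determines the minimum 2-sum within a polylogarithmic factor. For hereditary classes whose largest $\lambda_2$ is of order $n^{-\beta}$ with $\beta<2$, it gives the worst-case 2-sum within a constant factor.

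Two gaps remain. The worst ratio of the minimum 2-sum to $\max_k\Lambda_k$ over weighted graphs lies between $\Omega(\log n)$ and $\mathcal O(\log^3n)$, and Theorems 6.3 and 6.4 differ by a factor $\log^2n$. The constants in our construction are large, and we have not tested it computationally.
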